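\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{A $0.382$-competitive algorithm for the submodular secretary\\problem with a large cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular secretary problem with a cardinality constraint, $n$ candidates are interviewed in random order and each is hired or rejected on the spot.
The resulting team of at most $k$ members is scored by a non-negative submodular function, which need not be monotone.
We give an algorithm that makes $\mathrm{O}(nk)$ value queries and has competitive ratio at least $0.3823 - 7\sqrt{(\ln k)/k}$.
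For large $k$, this improves on the ratio $0.107$ of Fujii and on the recent ratio $1/\rme + 3.5\cdot 10^{-6} \approx 0.3679$ of Abdi, Banihashem, Hajiaghayi, Kintali, and Mittal.
\end{abstract}

\section{Introduction}
The classical secretary problem asks for a rule that stops at the best of $n$ candidates who are presented in random order and cannot be recalled.
Such a rule can succeed with probability $1/\rme$, and this constant is optimal~\cite{Dynkin63}.
Kleinberg~\cite{Kleinberg05} considered hiring $k$ candidates so as to maximize the sum of their values.
He showed that the relative loss caused by deciding online vanishes as $k$ grows.

In applications such as online auctions and the selection of data from a stream, the contribution of a candidate depends on who else is chosen.
The \textit{submodular secretary problem} of Bateni, Hajiaghayi, and Zadimoghaddam~\cite{BHZ13} and of Gupta, Roth, Schoenebeck, and Talwar~\cite{GRST10} models this dependence by a set function $f \colon 2^V \to \mathbb{R}_{\ge 0}$ on the set $V$ of candidates.
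The function is submodular, that is, $f(X) + f(Y) \ge f(X \cup Y) + f(X \cap Y)$ for all $X, Y \subseteq V$.
It is called monotone if adding elements never decreases it.
We do not assume monotonicity, and we consider the \textit{cardinality constraint}, which allows at most $k$ hires.

Let $\OPT = \max_{|S| \le k} f(S)$.
An algorithm is \textit{$\alpha$-competitive} for a given $k$ if its output $S$ satisfies $\bbE[f(S)] \ge \alpha\,\OPT$ for every $n$ and every $f$.
The expectation covers both the arrival order and the coins of the algorithm.

\subsection{Related work}
The first constant ratios for non-monotone objectives appeared in \cite{GRST10} and \cite{BHZ13}, the better of them being $1/(8\rme^2)$.
Fujii~\cite{Fujii19} obtained $(\rme-1)^2/(\rme^2(1+\rme)) \approx 0.107$.
The closest work to ours is that of Abdi, Banihashem, Hajiaghayi, Kintali, and Mittal~\cite{ABHKM26}.
They achieve $0.32337$ for every $k$, and $1/\rme - \mathrm{O}(\log^2(k+1)/k)$ by a pricing algorithm.
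By mixing two algorithms they reach $1/\rme + 3.5\cdot 10^{-6}$ for all sufficiently large $k$.
They also show that no algorithm exceeds $0.497053$ for large $k$.
Because of the case $k = 1$, a ratio above $1/\rme$ cannot hold for all $k$.

For monotone objectives, Feldman, Naor, and Schwartz~\cite{FNS11} proved the ratio $0.170$, and Kesselheim and T\"onnis~\cite{KT17} approached $1/\rme$ with exponentially many queries.
The optimal monotone ratio is now known to tend to $1 - 1/\rme$ as $k$ grows~\cite{ABHKM26}.

When there is no constraint, Graur, Gupta, Pittu, and Svensson~\cite{GGPS26} showed that the greedy algorithm in random order achieves $\sqrt{2} - 1$.
Their proof compares a random prefix with both its union and its intersection with an optimal set.
It relies on accepting every element of positive marginal gain, which a cardinality constraint forbids.

In the offline setting with a cardinality constraint, the random greedy algorithm achieves $1/\rme$~\cite{BFNS14}.
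Buchbinder and Feldman obtained $0.385$~\cite{BF19} and later $0.401$~\cite{BF24}.

\subsection{Our result}
We give an algorithm that is $(0.3823 - 7\sqrt{(\ln k)/k})$-competitive for every non-negative submodular function (Theorem~\ref{thm:main}).
It is therefore $0.382$-competitive for all sufficiently large $k$, uniformly in $n$.
This raises the margin over $1/\rme$ from $3.5 \cdot 10^{-6}$ in \cite{ABHKM26} to more than $0.014$.
The improvement concerns large $k$ only.
Our error term is not optimized, the stated bound passes $1/\rme$ when $k$ is a few million, and for small $k$ we do not improve the ratio $0.32337$.

The algorithm compares marginal gains with a posted price, and it keeps the probability of selecting any fixed element below a time-dependent cap.
Three ingredients come from \cite{ABHKM26}: a price that is exponential in the number of selections, an acceptance probability computed from the earlier times at which the element would have beaten the price, and the comparison with a run from which one element is removed.
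Unlike their rule, ours lets an element that was below the price for a while catch up with the cap.

The idea of using the harm that non-optimal elements do to a random part of the optimum comes from the deletion bound of \cite{GGPS26}.
Our main new step relates this harm at one time to the marginal gains at an \textit{earlier} time (Lemmas~\ref{lem:static} and~\ref{lem:dynamic}).
Roughly, if the marginal gains of the optimal elements fall early, then some of the elements that damage the optimum have negative marginal gains later and are rejected.
This can fail when the algorithm has passed over optimal elements, and the cap is designed so that the collected prices pay for that failure.

\section{Preliminaries}
We write $X + v$ and $X - v$ for $X \cup \{v\}$ and $X \setminus \{v\}$, and $f(v|X) \coloneqq f(X + v) - f(X)$.
The algorithm knows $n$ and $k$, and it may query $f$ on any set of elements that have arrived.
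We count value queries and treat real arithmetic as exact.
Throughout, $k \ge 2$ and
\[
	\delta \coloneqq \sqrt{(\ln k)/k}, \qquad \text{so that} \qquad 1/k \le \delta \le 1 \quad \text{and} \quad \ln k = \delta^2 k.
\]

We work in the continuous-time model of \cite{FNS11}, in which the elements have independent uniform arrival times in $[0,1]$.
An algorithm creates such times by drawing $n$ uniform numbers and giving the $i$th smallest to the $i$th arrival.
Statements about derivatives with respect to time are meant almost everywhere.

We need the following standard fact; see \cite{CCPV11,FMV11}.

\begin{lemma}\label{lem:concave}
Let $u \colon 2^N \to \mathbb{R}$ be submodular, and let $N_r$ contain each element of $N$ independently with probability $r$.
Then $\psi(r) = \bbE[u(N_r)]$ is a polynomial with $\psi'(r) = \sum_{v \in N} \bbE[u(N_r + v) - u(N_r - v)]$, and it is concave on $[0,1]$.
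In particular, $\psi(r) \ge (1-r)u(\emptyset) + r\,u(N)$.
\end{lemma}

Indeed, the formula follows from multilinearity, and each of its terms is non-increasing in $r$ by submodularity.

\section{The capped threshold algorithm}
This section describes the subroutine of our method.
It receives a number $M \ge 0$ and a set $N \subseteq V$ whose elements have independent uniform arrival times in $[0,1]$.
It \textit{marks} some elements as they arrive, and it may mark slightly more than $k$ of them.

The subroutine follows a fixed schedule. Let
\[
	q_1 = 0.246, \qquad q_2 = 0.324, \qquad q_3 = 0.575, \qquad a_1 = \frac{1-q_3}{1-q_1}, \qquad \omega(p) = \frac{q_3 - p}{1-p}.
\]
The mass and the mean of the weight $\omega$ on $[q_2,q_3]$ are
\begin{align*}
	W &\coloneqq \int_{q_2}^{q_3} \omega(p) \rmd p = q_3 - q_2 - (1-q_3)\ln\frac{1-q_2}{1-q_3} = 0.05375\ldots,\\
	m &\coloneqq \frac{1}{W}\int_{q_2}^{q_3} p\,\omega(p) \rmd p = 1 - \frac{(q_3-q_2)^2}{2W} = 0.4140\ldots.
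\end{align*}
We define continuous functions $q(t)$, $a(t)$, and $b(t)$ in four consecutive phases, starting at time $0$.
The function $q$ is the \textit{cap}, and $b$ is used only in the analysis.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|c|c|c|c|c}
phase & range of $q$ & $q'$ & $a$ & $b$ & length\\ \hline
1 & $[0,q_1]$ & $1 - \dfrac{q}{m}$ & $a_1\dfrac{m-q_1}{m-q}$ & $b = a$ & $m\ln\dfrac{m}{m-q_1}$\\
2 & $[q_1,q_2]$ & $1-q$ & $\dfrac{1-q_3}{1-q}$ & $b = a$ & $\ln\dfrac{1-q_1}{1-q_2}$\\
3 & $\{q_2\}$ & $0$ & $\dfrac{1-q_3}{1-q}$ & $b' = \dfrac{a}{q_2}$ & $\dfrac{q_2(q_3-q_2)}{1-q_3}$\\
4 & $[q_2,q_3]$ & $a$ & $\dfrac{1-q_3}{1-q}$ & $b = 1$ & $\dfrac{(1-q_2)^2-(1-q_3)^2}{2(1-q_3)}$
\end{tabular}
\end{center}
The length of phase 3 is exactly the time that $b$ needs to reach $1$.
The four lengths are less than $0.3735$, $0.1092$, $0.1914$, and $0.3252$, so the schedule ends at a time $T < 1$.
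One checks directly in each phase that
\begin{equation}\label{eq:schedule}
	0 \le q' \le 1, \qquad 0 < a \le b \le 1, \qquad a' \ge 0, \qquad b' \ge 0, \qquad bq' + b'q = a.
\end{equation}
Moreover, $a(0) = b(0)$ and $a(T) = b(T) = 1$.

Let $B_t$ be the set marked by time $t$, and $B_{t-}$ the set marked strictly before $t$.
The \textit{price} at time $t$ is
\[
	\pi(t) \coloneqq \frac{M}{k}\,(1+\delta)^{|B_{t-}|}\,\rme^{-\delta k t}.
\]
An element $v$, whether or not it has arrived, is \textit{eligible} at time $t$ if $a(t) f(v|B_{t-}) > \pi(t)$.
Let $\ell_v(t)$ be the amount of time in $[0,t]$ during which $v$ is eligible.
The \textit{exposure} of $v$ is
\[
	y_v(t) \coloneqq \ell_v(t) + \min_{0 \le s \le t}\{q(s) - \ell_v(s)\}.
\]
This is a non-decreasing Lipschitz function with $y_v(0) = 0$ and $y_v \le q$, and its increments are at most those of $\ell_v$.
The running minimum is locally constant where $y_v < q$. Hence
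\begin{equation}\label{eq:rate}
	y_v'(t) =
	\begin{cases}
		0 & \text{if $v$ is not eligible at $t$},\\
		1 & \text{if $v$ is eligible at $t$ and $y_v(t) < q(t)$},\\
		q'(t) & \text{if $v$ is eligible at $t$ and $y_v(t) = q(t)$}.
	\end{cases}
\end{equation}
Algorithm~\ref{alg:capped} marks an arriving element with this probability.

\begin{algorithm}[ht]
	\caption{The capped threshold algorithm}\label{alg:capped}
	\begin{algorithmic}[1]
		\REQUIRE A number $M \ge 0$ and the elements of $N$ with their arrival times.
		\FOR{each element $v$ that arrives at a time $t \le T$}
			\STATE Query the marginal gain of $v$ with respect to each of the sets $B_s$, $s < t$, and compute $y_v(t)$.
			\IF{$v$ is eligible at time $t$}
				\STATE Mark $v$ with probability $1$ if $y_v(t) < q(t)$, and with probability $q'(t)$ otherwise.
			\ENDIF
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
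If at most $\delta k$ elements $v \in N$ have $f(v|\emptyset) > M$, then $|B_T| \le (1+5\delta)k$.
\end{lemma}

\begin{proof}
Suppose that the $j$th marked element $v$ has $f(v|\emptyset) \le M$, and let $t$ be its arrival time.
Then $M \ge a(t) f(v|B_{t-}) > \pi(t) \ge 0$.
Thus $M > 0$ and $(1+\delta)^{j-1} < k\,\rme^{\delta k}$.
Since $\ln(1+\delta) \ge \delta/(1+\delta)$ and $\ln k = \delta^2 k$, we get $j - 1 < (1+\delta)^2 k$.
At most $\delta k$ marked elements have $f(v|\emptyset) > M$, so $|B_T| \le 1 + (1+\delta)^2 k + \delta k \le (1+5\delta)k$.
\end{proof}

For the analysis we use another description of the same process.
In the \textit{label process}, each $v \in N$ has an independent uniform label $U_v \in [0,1]$.
Prices and exposures are defined as above, and $v$ is marked at the first time $t \le T$ with $y_v(t) \ge U_v$.

\begin{lemma}\label{lem:labels}
The process $(B_t)_{t \le T}$ has the same distribution in Algorithm~\ref{alg:capped} and in the label process.
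\end{lemma}

\begin{proof}
Represent the arrival time and the coin of $v$ in Algorithm~\ref{alg:capped} by a uniform point of $[0,1]^2$.
Then $v$ is marked exactly when this point lies under the graph of the right-hand side of \eqref{eq:rate}.

Condition on the first $j$ marked elements and their times, and let $s$ be the last of these times ($s = 0$ if $j = 0$).
This fixes all exposures on $[0,s]$.
In Algorithm~\ref{alg:capped}, the only condition imposed on an unmarked element $v$ is that its point avoids the region under the graph over $[0,s]$, which has area $y_v(s)$.
In the label process, the only condition is $U_v > y_v(s)$.
In both cases the unmarked elements remain independent.

Continue the exposures beyond $s$ with the marked set held fixed.
In both processes, $v$ would then stay unmarked through time $t$ with conditional probability $(1-y_v(t))/(1-y_v(s))$.
The next marking is the earliest of these independent events, so it has the same conditional distribution in both processes.
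Induction on $j$ completes the proof.
\end{proof}

From now on we use the label process.
The \textit{run without $v$} is the label process in which $v$ is never marked; it does not depend on $U_v$.
In this run, let $B^v_t$ be the marked set, $\pi^v(t)$ the price, and $z_v(t)$ the exposure of $v$.
Put $\gamma_v(t) \coloneqq f(v|B^v_t)$.
The actual run agrees with the run without $v$ until $v$ is marked, and therefore
\begin{equation}\label{eq:coupling}
	v \in B_t \iff U_v \le z_v(t).
\end{equation}
Given the other labels, the marking time $\tau_v$ thus has density $z_v'$ on $[0,T]$.
In particular, almost surely no two elements are marked at the same time.

The next lemma says that the collected prices nearly suffice to pay the price continuously to each member of a feasible set.

\begin{lemma}\label{lem:price}
Suppose that $5\delta \le 1$, that $M \le \OPT$, and that the hypothesis of Lemma~\ref{lem:size} holds.
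Then for every $O \subseteq N$ with $|O| \le k$,
\[
	\int_0^T \Bigl( \sum_{v \in N} \bbE[\pi^v z_v'] - \sum_{o \in O} \bbE[\pi^o] \Bigr) \rmd t \ge -4\delta\,\OPT.
\]
\end{lemma}

\begin{proof}
The integral of the first sum is $\bbE[P]$, where $P = \sum_{v \in B_T} \pi(\tau_v)$.
The price starts at $M/k$, rises by $\delta\pi$ at each marking, decays at rate $\delta k \pi$ in between, and stays non-negative.
Hence
\begin{equation}\label{eq:revenue}
	P \ge k\int_0^T \pi \rmd t - \frac{\OPT}{\delta k}.
\end{equation}
Each marked element adds at least the current price to the value of the marked set, so $P \le f(B_T)$.
By Lemma~\ref{lem:size}, $B_T$ is a union of two feasible sets, so $f(B_T) \le 2\,\OPT$.
With \eqref{eq:revenue} and $\delta k \ge 1$, this gives $k\int_0^T \pi \rmd t \le 3\,\OPT$ almost surely.

For the second sum, let
\[
	\Lambda_o(t) = \frac{\mathbf{1}[o \notin B_t]}{1-y_o(t)} = \frac{\mathbf{1}[U_o > z_o(t)]}{1-z_o(t)}, \qquad \Lambda = \sum_{o \in O}\Lambda_o.
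\]
Conditioning on the labels other than $U_o$ shows that $\bbE[\pi^o(t)] = \bbE[\pi(t)\Lambda_o(t)]$.
Given these labels and $o \notin B_s$, we have $o \notin B_t$ with probability $(1-z_o(t))/(1-z_o(s))$ for $t \ge s$.
So $\Lambda_o$ is a martingale for the filtration generated by $(B_t)$, with $\Lambda_o(0) = 1$.
These martingales are bounded, have finite variation, and have no common jumps, so they are orthogonal.
Each $\Lambda_o(T)$ has variance $\bbE[1/(1-z_o(T))] - 1 \le q_3/(1-q_3)$.
Doob's inequality gives
\[
	\bbE\Bigl[\sup_{t \le T}\bigl|\Lambda(t) - |O|\bigr|\Bigr] \le 2\sqrt{\frac{kq_3}{1-q_3}} \le \frac{7}{3}\sqrt{k}.
\]
Therefore $\bbE\int_0^T \pi\Lambda \rmd t \le k\,\bbE\int_0^T \pi \rmd t + 7\,\OPT/\sqrt{k}$.
By \eqref{eq:revenue}, the integral in the statement is at least $-(1/(\delta k) + 7/\sqrt{k})\,\OPT$.
Finally, $5\delta \le 1$ and $k \ge 2$ force $\ln k \ge 4$.
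Then $1/\sqrt{k} \le \delta/2$ and $1/(\delta k) \le \delta/4$, and the claim follows.
\end{proof}

\section{Algorithm and analysis}
Our method, Algorithm~\ref{alg:main}, reads the number $M$ from a short initial sample and runs Algorithm~\ref{alg:capped} on the remaining elements.
To respect the constraint, it decides in advance which of the marked elements will be hired.

\begin{algorithm}[ht]
	\caption{The main algorithm}\label{alg:main}
	\begin{algorithmic}[1]
		\REQUIRE The elements of $V$ in random order.
		\STATE Generate the arrival times. Reject the set $R$ of elements that arrive before time $\delta$.
		\STATE Let $M \coloneqq \max(\{0\} \cup \{f(v|\emptyset) : v \in R\})$ and $K \coloneqq \lfloor (1+5\delta)k \rfloor$.
		\STATE Draw a uniformly random $k$-element subset $I$ of $\{1,\dots,K\}$.
		\STATE Rescale $[\delta,1]$ to $[0,1]$ and run Algorithm~\ref{alg:capped} on $N \coloneqq V \setminus R$, stopping if $K$ elements are marked.
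		\STATE When the $i$th element is marked, hire it if and only if $i \in I$.
	\end{algorithmic}
\end{algorithm}

We prepare three lemmas for the proof.
The first concerns the worst way of extending one set inside another.
For $X \subseteq Y \subseteq V$, let
\[
	g(X,Y) \coloneqq \min\{f(Z) : X \subseteq Z \subseteq Y\}.
\]

\begin{lemma}\label{lem:g}
Let $B \subseteq X \subseteq Y$.
\begin{enumerate}
	\item[(a)] The functions $C \mapsto g(X \cup C, Y \cup C)$ and $C \mapsto g(X, Y \cup C)$ on subsets of $V \setminus Y$ are submodular, and the second is non-increasing.
	\item[(b)] If $v \notin Y$, then $g(X,Y+v) - g(X,Y) \le g(B,Y+v) - g(B,Y)$.
	\item[(c)] If $v \notin Y$, then $g(X+v,Y+v) - g(X,Y) \le f(v|B)$.
	\item[(d)] If $v \in Y$, then $g(X+v,Y) - g(X,Y) \le \max\{f(v|B),0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying the submodularity of $f$ to two minimizers gives
\[
	g(X,Y) + g(X',Y') \ge g(X \cup X', Y \cup Y') + g(X \cap X', Y \cap Y').
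\]
This implies the submodularity in (a), and the monotonicity is immediate.
Taking $(X',Y') = (B,Y+v)$ gives (b).
For (c) and (d), let $Z$ attain $g(X,Y)$.
The left-hand side is at most $f(v|Z)$, which is at most $f(v|B)$ if $v \notin Z$ and is zero otherwise.
\end{proof}

Fix $N$, $M$, and a set $O \subseteq N$.
Let $L_p = \{v \in N : U_v \le p\}$ and $O_p = O \cap L_p$.
For $r,p \in [0,1]$, define
\[
	\varphi(r,p) \coloneqq \bbE\bigl[g(O_p,\, O_p \cup (L_r \setminus O))\bigr], \qquad
	h(p) \coloneqq -\frac{\partial\varphi}{\partial r}(p,p).
\]
These functions do not depend on the algorithm.
One may read $h(p)$ as the rate at which further elements outside $O$ can harm a $p$-fraction of $O$.
By Lemma~\ref{lem:concave},
\begin{equation}\label{eq:h}
	-h(p) = \sum_{v \in N \setminus O} \bbE\bigl[g(O_p, L_p + v) - g(O_p, L_p - v)\bigr].
\end{equation}

\begin{lemma}\label{lem:static}
For $0 \le r \le p \le 1$, we have $h(p) \ge 0$ and
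\[
	\varphi(r,1) \ge (1-r) f(O), \qquad \varphi(r,p) \ge p\,f(O) - r\,h(p).
\]
\end{lemma}

\begin{proof}
The sets $O_p$ and $L_r \setminus O$ are independent.
By Lemmas~\ref{lem:concave} and~\ref{lem:g}(a), $\varphi(\cdot,p)$ is therefore concave and non-increasing, and so $h(p) \ge 0$.
The first inequality follows from concavity, $\varphi(0,1) = f(O)$, and $\varphi(1,1) \ge 0$.
For the second, Lemma~\ref{lem:concave} gives $\varphi(0,p) = \bbE[f(O_p)] \ge p\,f(O)$, and by concavity the slope of $\varphi(\cdot,p)$ on $[0,p]$ is at least $-h(p)$.
\end{proof}

We now connect $\varphi$ with the algorithm.
Since exposures never exceed the cap, $B_t \subseteq L_{q(t)}$.
Let
\[
	X_t = B_t \cup O_{q(t)}, \qquad Y_t = L_{q(t)}, \qquad F(t) = \bbE[f(B_t)], \qquad H(t) = \bbE[g(X_t,Y_t)].
\]
For $o \in O$, let $X^o_t = B^o_t \cup (O_{q(t)} - o)$ and $Y^o_t = L_{q(t)} - o$.
This pair does not depend on $U_o$, and it equals $(X_t,Y_t)$ whenever $U_o > q(t)$.
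Put
\[
	\Delta_o(t) = g(X^o_t + o, Y^o_t + o) - g(X^o_t,Y^o_t), \qquad G(t) = \sum_{o \in O}\bbE[\Delta_o(t)].
\]
Lemma~\ref{lem:g}(c) gives $\Delta_o(t) \le \gamma_o(t)$.
Below we often omit the argument $t$.

\begin{lemma}\label{lem:dynamic}
The functions $F$ and $H$ are Lipschitz, and
\begin{align}
	F' &= \sum_{v \in N}\bbE[z_v'\gamma_v], \label{eq:F}\\
	H' &\le q'\,G - q'\,h(q) + \sum_{v \in N \setminus O}\bbE[z_v'\gamma_v], \label{eq:H}\\
	H &\le F + \sum_{o \in O}\bbE[(q - z_o)\gamma_o], \label{eq:lag}\\
	H + (p-q)\,G &\ge \varphi(q,p) \qquad \text{for every } p \in [q,1]. \label{eq:tangent}
\end{align}
\end{lemma}

\begin{proof}
Say that $v$ is \textit{revealed} when $q(t)$ first reaches $U_v$.
An element is marked no earlier than it is revealed.
Given the other labels, these two times have densities $q' \le 1$ and $z_v' \le 1$.
So the probability that anything is revealed or marked in an interval is at most $2|N|$ times its length, and $F$ and $H$ are Lipschitz.
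It also follows that events of different elements almost surely occur at different times.
If an element is revealed and marked at the same time, we process the two events in this order.

Marking $v$ increases $f(B_t)$ by $\gamma_v(\tau_v)$, which proves \eqref{eq:F}.

For \eqref{eq:H}, note that marking an element of $O$ does not change $(X_t,Y_t)$.
There are three other kinds of events.
\begin{itemize}
	\item An element $o \in O$ is revealed at time $t$. Then $g(X_t,Y_t)$ changes by $\Delta_o(t)$. The expected rate of these changes is $q'G$.
	\item An element $v \notin O$ is revealed at time $t$. It joins $Y_t$ only. By Lemma~\ref{lem:g}(b), applied to the subset $O_q$ of $X_t$, the change is at most $g(O_q,L_q + v) - g(O_q,L_q - v)$. By \eqref{eq:h}, the expected rate is at most $-q'h(q)$.
	\item An element $v \notin O$ is marked at time $t$. Almost surely it is eligible, so $\gamma_v(t) > 0$, and by Lemma~\ref{lem:g}(d) the change is at most $\gamma_v(t)$. The expected rate is at most the last sum in \eqref{eq:H}.
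\end{itemize}

For \eqref{eq:lag}, submodularity gives
\[
	g(X_t,Y_t) \le f(X_t) \le f(B_t) + \sum_{o \in O_q \setminus B_t} f(o|B_t).
\]
By \eqref{eq:coupling}, $o \in O_q \setminus B_t$ if and only if $z_o(t) < U_o \le q$, and in that case $f(o|B_t) = \gamma_o(t)$.
Take expectations, using that $U_o$ is independent of $z_o$ and $\gamma_o$.

For \eqref{eq:tangent}, let $C = O_p \setminus O_q$.
We have $O_p \subseteq X_t \cup C$ and $O_p \cup (L_q \setminus O) = Y_t \cup C$.
The definition of $g$ and Lemma~\ref{lem:g}(a) give
\[
	g(O_p,\, O_p \cup (L_q \setminus O)) \le g(X_t \cup C, Y_t \cup C) \le g(X_t,Y_t) + \sum_{o \in O}\mathbf{1}[q < U_o \le p]\,\Delta_o(t).
\]
Take expectations, using that $U_o$ is independent of $\Delta_o(t)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k \ge 2$ and every non-negative submodular objective function, Algorithm~\ref{alg:main} hires at most $k$ elements, makes $\mathrm{O}(nk)$ value queries, and is $\bigl(0.3823 - 7\sqrt{(\ln k)/k}\bigr)$-competitive.
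\end{theorem}

\begin{proof}
The algorithm hires at most $|I| = k$ elements, and each arrival needs $\mathrm{O}(K) = \mathrm{O}(k)$ queries.
If $5\delta > 1$, the claimed ratio is negative, so assume $5\delta \le 1$.

Let $S^*$ be an optimal solution.
Call the sample $R$ \textit{good} if at most $\delta k$ elements have $f(v|\emptyset) > M$.
Fix a good $R$, and let $N = V \setminus R$ and $O = S^* \setminus R$.
The rescaled arrival times of $N$ are independent and uniform, and $M \le \OPT$.
By Lemma~\ref{lem:size}, stopping after $K$ marked elements has no effect.
We first show that
\begin{equation}\label{eq:goal}
	F(T) \ge 0.3823\,f(O) - 4\delta\,\OPT.
\end{equation}

Consider the potential $\Phi = bF - (b-a)H$.
It satisfies $\Phi(0) = b(0)f(\emptyset) \ge 0$ and $\Phi(T) = F(T)$, and
\[
	\Phi' = b'(F - H) + a'H + bF' - (b-a)H'.
\]
We substitute \eqref{eq:F}, \eqref{eq:H}, and \eqref{eq:lag}, which is allowed because $b' \ge 0$ and $b \ge a$.
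Since $\Delta_o \le \gamma_o$, we also have $-(b-a)q'G \ge aq'G - bq'\sum_{o \in O}\bbE[\gamma_o]$.
We obtain $\Phi' \ge D + J$, where
\begin{align*}
	D &= \sum_{v \in N \setminus O}\bbE[a\gamma_v z_v'] + \sum_{o \in O}\bbE\bigl[\gamma_o\bigl(bz_o' - bq' - b'(q - z_o)\bigr)\bigr],\\
	J &= a'H + aq'G + (b-a)\,q'\,h(q).
\end{align*}

We bound $D$ by the prices.
For $v \notin O$, we have $a\gamma_v z_v' \ge \pi^v z_v'$, because $z_v'$ vanishes unless $v$ is eligible in the run without $v$.
For $o \in O$, we claim that
\begin{equation}\label{eq:claim}
	\gamma_o\bigl(bz_o' - \kappa\bigr) \ge \pi^o(z_o' - 1), \qquad \text{where } \kappa = bq' + b'(q - z_o).
\end{equation}
By \eqref{eq:schedule}, $0 \le \kappa \le a \le b$. There are three cases, all referring to the run without $o$.
\begin{itemize}
	\item If $z_o = q$, then $z_o' = q'$ at almost all such times. The left-hand side is zero and the right-hand side is non-positive.
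	\item If $z_o < q$ and $o$ is eligible, then $z_o' = 1$ and $\gamma_o > 0$. The left-hand side is non-negative and the right-hand side is zero.
	\item If $z_o < q$ and $o$ is not eligible, then $z_o' = 0$ and $\gamma_o \le \pi^o/a$. The left-hand side is $-\kappa\gamma_o \ge -\pi^o$.
\end{itemize}
This proves \eqref{eq:claim}.
Hence $D$ is at least the integrand in Lemma~\ref{lem:price}, and
\begin{equation}\label{eq:D}
	\int_0^T D \rmd t \ge -4\delta\,\OPT.
\end{equation}

We next bound the integral of $J$.
Let $\bar h = W^{-1}\int_{q_2}^{q_3}\omega(p)h(p)\rmd p \ge 0$.
The factor $(b-a)q'$ vanishes outside phase 4, and in that phase $b - a = \omega(q)$.
So the last term of $J$ integrates to $W\bar h$.

In phases 2--4 we have $aq' = a'(1-q)$.
By \eqref{eq:tangent} with $p = 1$ and Lemma~\ref{lem:static},
\[
	a'H + aq'G = a'\bigl(H + (1-q)G\bigr) \ge a'(1-q)f(O) = aq'f(O).
\]
Over these phases, the right-hand side integrates to $(1-q_3)\ln\frac{1-q_1}{1-q_3}\,f(O)$.

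In phase 1 we have $aq' = a'(m-q)$.
For every $p \in [q_2,q_3]$, inequality \eqref{eq:tangent} and Lemma~\ref{lem:static} give
\[
	H + (p-q)G \ge p\,f(O) - q\,h(p).
\]
Averaging over $p$ with the density $\omega(p)/W$, whose mean is $m$, we get
\[
	a'H + aq'G = a'\bigl(H + (m-q)G\bigr) \ge a'\bigl(m\,f(O) - q\,\bar h\bigr).
\]
During phase 1, $a$ grows from $a_1(m-q_1)/m$ to $a_1$.
The integrals over this phase are therefore $\int m\,a'\rmd t = q_1a_1$ and, by parts,
\[
	\int q\,a' \rmd t = a_1\Bigl(q_1 - (m-q_1)\ln\frac{m}{m-q_1}\Bigr) = 0.0532\ldots < W.
\]
Thus the multiple of $\bar h$ lost in phase 1 is recovered in phase 4.
Adding up,
\[
	\int_0^T J \rmd t \ge (1-q_3)\Bigl(\frac{q_1}{1-q_1} + \ln\frac{1-q_1}{1-q_3}\Bigr)f(O) = (0.38231\ldots)\,f(O).
\]
Together with \eqref{eq:D}, this proves \eqref{eq:goal}.

It remains to pass from the marked set to the hired set $S$ and to remove the conditioning on $R$.
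By submodularity, each hired element adds at least as much to $S$ as it added to the marked set.
Given the marked sequence, each marked element is hired with probability $k/K \ge 1/(1+5\delta)$.
For good $R$, it follows that
\[
	\bbE[f(S) \mid R] \ge f(\emptyset) + \frac{k}{K}\bigl(F(T) - f(\emptyset)\bigr) \ge \frac{F(T)}{1+5\delta}.
\]
If $R$ is not good, it misses all of the $\lfloor\delta k\rfloor + 1$ elements with the largest values of $f(v|\emptyset)$, where ties are broken in a fixed way.
This has probability at most $(1-\delta)^{\delta k} \le 1/k \le \delta$.
Lemma~\ref{lem:concave} gives $\bbE[f(S^* \setminus R)] \ge (1-\delta)\OPT$, and $f(S^* \setminus R) \le \OPT$ always holds.
Hence $\bbE[f(S^* \setminus R)\,\mathbf{1}[R \text{ is good}]] \ge (1-2\delta)\OPT$.
Since $f(S) \ge 0$, inequality \eqref{eq:goal} yields
\[
	\bbE[f(S)] \ge \frac{0.3823\,(1-2\delta) - 4\delta}{1+5\delta}\,\OPT \ge (0.3823 - 7\delta)\,\OPT. \qedhere
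\]
\end{proof}

\end{document}
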